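\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\bW{{\bf W}}
\def\bP{{\bf P}}
\def\bbb{{\bf b}}
\def\cD{{\cal D}}
\def\cF{{\cal F}}
\def\cN{{\cal N}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf Necessary and Sufficient Conditions for Stability and Convergence of Deep ReLU Networks over All Activation Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Jacobian of a ReLU network is a product of weight matrices and activation matrices. For networks of fixed width and arbitrary weights, we characterize when these products neither explode nor vanish, whatever the activation pattern and the depth. The characterization involves only the linear networks obtained by deleting fixed sets of neurons, and it requires a quantity that we call leakage to have bounded variation. As a result, we obtain a necessary and sufficient condition for all the infinite products to converge without loss of rank. For such limits this answers a question of Xu and Zhang. We also show that stability alone forces the weight matrices to approach the identity, up to a rescaling and a shear. For the identity plus Gaussian noise of decreasing size $\gamma_n$, the condition holds almost surely if and only if $\sum\gamma_n^2\log\log n<\infty$. For $L$ layers of width $m$ with noise of variance $T/L$, the largest product has norm $(\log L)^{2(m-1)T/\pi+o(1)}$ in probability.
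\end{abstract}

\section{Introduction}

Depth gives neural networks much of their expressive power, and it is also the main cause of their instability. A signal or a gradient that crosses many layers is multiplied by a long product of matrices, and such a product tends to explode or to vanish. Residual networks \cite{He} counter this by keeping each layer close to the identity mapping. It is a basic problem to decide how far this design is necessary, and what ``close'' has to mean.

Xu and Zhang \cite{XZ} gave the problem a precise form. They expressed a ReLU network through the products $\prod I_n\bW_n$, where $\bW_n$ are the weight matrices and the diagonal $0$--$1$ matrices $I_n$ record the active neurons. They asked which weights make the infinite product converge for every choice of the $I_n$. Extending a theorem of Wedderburn \cite{Wedderburn}, they proved that $\sum\|\bW_n-I\|<\infty$ is sufficient. Their necessary conditions were obtained under hypotheses that include this summability. Later work gave sufficient conditions for convolutional networks \cite{XZcnn}, for residual networks \cite{HZ} and for other activation functions \cite{HXZ,XZuniform}. To our knowledge, no necessary and sufficient condition has been found.

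In this paper we find one. Fix a set of neurons and a block of layers, and erase the activation function. The remaining neurons may be deleted either at the two ends of the block or throughout the block. We call the difference of the two resulting matrices the {\it leakage} of the block. Our main theorem states that an infinite network is eventually stable for all activation patterns if and only if its $2^m$ linear subnetworks are eventually stable and the leakage has finite total variation. Nothing is assumed about the weights, and the underlying estimates do not depend on the depth. Closeness to the identity, up to a rescaling and a shear, comes out as a conclusion.

We deduce that all the infinite products converge without loss of rank if and only if $\prod\bW_n$ does and the leakage has finite variation. The same criterion, applied in one more dimension, settles the limit in \cite{XZ} that involves the biases. We exclude loss of rank just as the limit zero is excluded for scalar products. Products that converge by losing rank, such as those for $\bW_n=I/2$, are not classified here. For Gaussian weights we locate the exact threshold of convergence. We also find the exact rate at which the worst activation pattern explodes under the scaling $L^{-1/2}$ that is commonly used at depth $L$.

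Three other lines of research are close to ours. The theory of convergent matrix products \cite{DL,VEB} treats sets of matrices multiplied in any order, and it links convergence to bounded variation of the trajectories. In our problem the order is prescribed, and the trajectories may have infinite variation. The largest Jacobian over all patterns is the formal Lipschitz constant, which is estimated by semidefinite programming in \cite{Fazlyab,WPJ}; those papers do not characterize when it stays bounded in the depth. Finally, the scaling $L^{-1/2}$ was studied for a fixed input in \cite{Hayou,Marion}, and Bayer, Friz and Tapia \cite{BFT} proved sufficient conditions for stability in terms of $p$-variation, for smooth nonlinearities. A ReLU applied after the addition acts instead as a reflection at the boundary of the orthant. Reflected equations are well posed for $p<2$ \cite{FS}, and Gassiat \cite{Gassiat} showed that uniqueness can fail for $p>2$. The second order gain behind his example is of the kind that leakage measures.

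The paper has four further sections. Section 2 introduces stability, proper convergence and leakage. In Section 3 we characterize stability. In Section 4 we characterize convergence and derive explicit sufficient conditions. Section 5 contains the sharp results for Gaussian weights and their interpretation for residual networks.

\section{Activation Products and Leakage}

In this section we fix the notation and define the three notions used in the paper.

Let $\bW_1\in\bR^{m\times d}$, $\bW_n\in\bR^{m\times m}$ for $n\ge2$, and $\bbb_n\in\bR^m$. With $\sigma(x):=\max(x,0)$ acting componentwise, the network is given by
$$
\cN_0(x):=x,\qquad \cN_n(x):=\sigma(\bW_n\cN_{n-1}(x)+\bbb_n),\qquad x\in[0,1]^d.
$$
We use the Euclidean norm and the matrix norm that it induces. Let $\cD_m$ be the set of diagonal $m\times m$ matrices with entries in $\{0,1\}$, ordered entrywise. A {\bf pattern} is a sequence $I_n\in\cD_m$. Neuron $i$ is {\bf on} at layer $n$ if $(I_n)_{ii}=1$, and it is {\bf off} otherwise. For an interval of layers $(s,t]$ with $1\le s\le t$, put
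$$
J(s,t):=I_t\bW_t\cdots I_{s+1}\bW_{s+1},\qquad c(s,t):=\sum_{n=s+1}^tJ(n,t)I_n\bbb_n,
$$
where $J(s,s):=I$. Every input generates a pattern. On the set of inputs that generate given matrices $I_1,\dots,I_t$, we have the representation of \cite{XZ},
\begin{equation}\label{rep}
\cN_t(x)=J(1,t)I_1(\bW_1x+\bbb_1)+c(1,t).
\end{equation}
Conversely, any pattern occurs at any given input for suitable biases: choose $\bbb_n$ successively so that the arguments of $\sigma$ equal $\pm1$ as required. Hence a statement about $J$ for all patterns is a statement about the Jacobians for all biases.

Let $E\in\cD_m$ be nonzero. A matrix $A=EAE$ is regarded as an operator on the range of $E$, and its inverse and determinant are taken there. We define
$$
\cF_E(s,t):=\{EJ(s,t)E:\ I_n\ge E\mbox{ for }s<n\le t\}.
$$
These matrices describe the transmission between neurons that stay on. Setting $I_t=E$ shows that $\cF_E(t,r)\cF_E(s,t)\subseteq\cF_E(s,r)$.

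\begin{definition}{\bf (Stability)} Let $K\ge1$. A finite or infinite sequence of square weight matrices is $K$-stable if, on each of its intervals $(s,t]$, we have $\|J(s,t)\|\le K$ for all patterns, and every $A\in\cF_E(s,t)$ is invertible with $\|A^{-1}\|\le K$, for all $E$. It is stable if it is $K$-stable for some $K$.
\end{definition}

Thus no gradient explodes, and no gradient vanishes on a group of neurons that stay on.

\begin{definition}{\bf (Proper convergence)} The product $\prod I_n\bW_n$ converges properly if, for all large $s$, the limit $J(s,\infty):=\lim_{t\to\infty}J(s,t)$ exists and its rank equals the number of neurons that are off only finitely often.
\end{definition}

This rank is the largest possible, since the rows of the other neurons vanish in the limit. For $I_n\equiv I$ the notion is the invertible convergence of Trench \cite{Trench}.

For a nonnegative function $f$ of intervals, its variation is
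$$
V[f](s,t):=\max\Big\{\sum_{k=1}^pf(t_{k-1},t_k):\ s=t_0<\dots<t_p=t\Big\},\qquad V[f](s,\infty):=\sup_tV[f](s,t),
$$
with $V[f](s,s):=0$. It is superadditive, that is, $V[f](s,t)+V[f](t,r)\le V[f](s,r)$. In particular, if $V[f](s,\infty)$ is finite for some $s$, then it tends to zero as $s\to\infty$.

\begin{definition}{\bf (Leakage)} Let
$$
G(s,t):=\bW_t\cdots\bW_{s+1},\qquad G_E(s,t):=(E\bW_tE)\cdots(E\bW_{s+1}E),
$$
with $G(s,s):=I$ and $G_E(s,s):=E$. The leakage of $E$ on $(s,t]$ is $EG(s,t)E-G_E(s,t)$. Its variation and the total leakage are
$$
\omega_E:=V\big[\|EGE-G_E\|\big],\qquad \omega:=\sum_{E\in\cD_m}\omega_E.
$$
\end{definition}

The leakage collects the paths that leave the neurons of $E$ and return to them. For $L$ layers, $\omega$ can be computed by dynamic programming from $O(2^mL^2)$ matrix products, whereas there are $2^{mL}$ patterns.

\section{Stability of Activation Products}

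In this section we prove that stability is governed by $\omega$ together with the condition
\begin{equation}\label{linear}
\|G_E(s,t)\|\le K,\quad\|G_E(s,t)^{-1}\|\le K\quad\mbox{for all }E\mbox{ and all intervals }(s,t].
\end{equation}
The letter $C$ and the constants in $O(\cdot)$ depend only on $m$ and $K$.

We begin with sufficiency. Let $e_i$ be the coordinate vectors and $Q_i:=I-e_ie_i^T$. The flows into and out of neuron $i$ are measured by
$$
\alpha_i(s,t):=\omega(s,t)+\max_{s\le s'\le t'\le t}\|e_i^TG(s',t')Q_i\|,\qquad
\beta_i(s,t):=\omega(s,t)+\max_{s\le s'\le t'\le t}\|Q_iG(s',t')e_i\|.
$$
Neither of them has to be small when $\omega$ is small, but their product has to be.

\begin{lemma}\label{flow}
If \eqref{linear} holds, $s\le t\le r$ and $\omega(s,r)\le1/(2K)$, then $\alpha_i(s,t)\beta_i(t,r)\le C\omega(s,r)$.
\end{lemma}
\begin{proof}
Write $Q:=Q_i$, $a:=\|e_i^TGQ\|$ and $b:=\|QGe_i\|$. For $s\le x\le y\le z\le r$,
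$$
QG(y,z)e_i\,e_i^TG(x,y)Q=QG(x,z)Q-QG(y,z)Q\cdot QG(x,y)Q.
$$
The right hand side vanishes if each $QGQ$ is replaced by $G_Q$. Hence
\begin{equation}\label{adjacent}
a(x,y)\,b(y,z)\le(1+2K)\,\omega(s,r).
\end{equation}
For $x\le x'\le y$ we also have
$$
e_i^TG(x,y)Q=G(x',y)_{ii}\,e_i^TG(x,x')Q+e_i^TG(x',y)Q\,G(x,x')Q.
$$
Condition \eqref{linear} with $E=e_ie_i^T$ gives $|G(x',y)_{ii}|\ge1/K-\omega(s,r)\ge1/(2K)$. Therefore $a(x,x')\le C(a(x,y)+a(x',y))$, and \eqref{adjacent} yields $a(x,x')b(y,z)\le C\omega(s,r)$. Since $a,b\le K$, the lemma follows.
\end{proof}

The next lemma passes from the linear subnetworks to arbitrary patterns. For $s<t$ we write $J(s,t)=I_tH(s,t)$, where
$$
H(s,t):=\bW_tI_{t-1}\bW_{t-1}\cdots I_{s+1}\bW_{s+1}.
$$
We denote by $S(s,t)$ the set of neurons that are off at some layer $n$ with $s<n<t$.

\begin{lemma}\label{key}
There is $\varepsilon=\varepsilon(m,K)>0$ with the following property. Suppose that \eqref{linear} holds and $\omega(s,t)\le\varepsilon$. For any pattern, let $E$ be the projection onto the neurons outside $S(s,t)$. Then, on the interval $(s,t]$,
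\begin{equation}\label{key1}
\|H\|\le C,\qquad\|E(H-G)E\|\le C\omega,
\end{equation}
\begin{equation}\label{key2}
\|e_i^THQ_i\|\le C\alpha_i,\qquad\|Q_iHe_i\|\le C\beta_i\qquad\mbox{for }i\notin S(s,t).
\end{equation}
\end{lemma}
\begin{proof}
We use induction on the size of $S:=S(s,t)$, for all sequences of weights simultaneously. At each of the at most $m$ steps we may decrease $\varepsilon$ and increase $C$. If $S$ is empty, then $H=G$ and the claims are clear. Suppose that $S$ is not empty.

Put $t_0:=s$. Let $t_k$ be the least $n<t$ such that every neuron of $S$ is off at some layer of $(t_{k-1},n]$. When there is no such $n$, put $t_k:=t$ and $p:=k$. Then $p\ge2$, and each $S(t_{k-1},t_k)$ is a proper subset of $S$. The induction hypothesis thus applies to all subintervals of $(t_{k-1},t_k]$. Define
$$
B_k:=I_{t_k}H(t_{k-1},t_k)\quad(k<p),\qquad B_p:=H(t_{p-1},t),
$$
so that $H(s,t)=B_p\cdots B_1$. By \eqref{key1} and the definition of $\omega$,
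\begin{equation}\label{block}
\|B_k\|\le C,\qquad EB_kE=G_E(t_{k-1},t_k)+O(\omega(t_{k-1},t_k)).
\end{equation}

We next estimate $R_k:=B_{k+1}(I-E)B_k=\sum_{i\in S}(B_{k+1}e_i)(e_i^TB_k)$ for $1\le k<p$. Fix $i\in S$, and let $u$ be the last layer of $(t_{k-1},t_k]$ at which $i$ is off. If $u=t_k$, then $e_i^TB_k=0$. Otherwise
$$
e_i^TB_k=e_i^TH(u,t_k)Q_i\,I_uH(t_{k-1},u),\qquad i\notin S(u,t_k).
$$
In both cases $\|e_i^TB_k\|\le C\alpha_i(t_{k-1},t_k)$. Now let $u'<t$ be the first layer of $(t_k,t_{k+1}]$ at which $i$ is off. Then $B_{k+1}e_i$ is a bounded matrix times $Q_iH(t_k,u')e_i$, and so $\|B_{k+1}e_i\|\le C\beta_i(t_k,t_{k+1})$. The layer $u'$ can fail to exist only if $k+1=p$. In that case $\|EB_pe_i\|\le\|Q_iB_pe_i\|\le C\beta_i(t_{p-1},t)$. By Lemma \ref{flow},
\begin{equation}\label{coupling}
\|R_k\|\le C\omega(t_{k-1},t_{k+1})\quad(k\le p-2),\qquad\|ER_{p-1}\|\le C\omega(t_{p-2},t_p).
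\end{equation}

Let $X_0:=I$, $X_k:=B_k\cdots B_1$ and $\mu:=\max_{k<p}\|X_k\|$. We have
\begin{equation}\label{recursion}
X_{k+1}=B_{k+1}EX_k+R_kX_{k-1},\qquad1\le k<p.
\end{equation}
By \eqref{block} and \eqref{coupling}, this gives $EX_{k+1}=G_E(t_k,t_{k+1})EX_k+O(\mu\,\omega(t_{k-1},t_{k+1}))$. The matrices $G_E$ are multiplicative and bounded, and $\sum_k\omega(t_{k-1},t_{k+1})\le2\omega(s,t)$. Iteration therefore yields
\begin{equation}\label{iterated}
EX_k=G_E(t_1,t_k)B_1+O(\mu\,\omega(s,t)),\qquad1\le k\le p.
\end{equation}
Substituting this into \eqref{recursion} for $k\le p-2$, we find $\mu\le C+C\mu\,\omega(s,t)$. Hence $\mu\le C$ if $\varepsilon$ is small, and $H(s,t)=B_pX_{p-1}$ is bounded.

Equation \eqref{iterated} with $k=p$ now reads $EH(s,t)=G_E(t_1,t)B_1+O(\omega(s,t))$. Multiplying by $E$ on the right and using \eqref{block} completes the proof of \eqref{key1}. For $i\notin S$, the same equation gives
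$$
e_i^TH(s,t)Q_i=G_E(t_1,t)_{ii}\,e_i^TB_1Q_i+e_i^TG_E(t_1,t)Q_i\,B_1Q_i+O(\omega(s,t)).
$$
The first term is $O(\alpha_i(s,t))$ by the induction hypothesis. So is the second, because $G_E=EGE+O(\omega)$. This is the first estimate in \eqref{key2}. Finally, transpose all matrices and reverse the order of the layers. This preserves \eqref{linear}, $\omega$ and $S$, transposes $H$, and interchanges $\alpha_i$ and $\beta_i$. The second estimate in \eqref{key2} thus follows from the first.
\end{proof}

We turn to necessity. The first step is local.

\begin{lemma}\label{local}
If \eqref{linear} holds and $\diam\cF_E(s,t)\le1/(6m^2K)$, then $\omega_E(s,t)\le4m^3K^3\diam\cF_E(s,t)$.
\end{lemma}
\begin{proof}
Given $s=t_0<\dots<t_p=t$, put $\Gamma_k:=G_E(s,t_k)$ and
$$
R_k:=\Gamma_k^{-1}\big(EG(t_{k-1},t_k)E-G_E(t_{k-1},t_k)\big)\Gamma_{k-1}.
$$
For a set $\Omega$ of indices, choose the factor $EGE$ on the intervals with $k\in\Omega$ and the factor $G_E$ on the others. This shows that $\Gamma_p\prod_{k\in\Omega}(E+R_k)\in\cF_E(s,t)$, where later factors stand on the left. Hence
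$$
\Big\|\prod_{k\in\Omega}(E+R_k)-E\Big\|\le\eta:=K\diam\cF_E(s,t)\qquad\mbox{for every }\Omega.
$$
In particular $\|R_k\|\le\eta$. It suffices to prove that $\sum_k\|R_k\|\le4m^3\eta$.

Sort the indices into at most $2m^2$ classes according to the position and sign of an entry of $R_k$ of largest modulus. That modulus is at least $\|R_k\|/m$. If the desired bound fails, then some class contains a set $\Omega$ for which $x:=\sum_{k\in\Omega}\|R_k\|$ satisfies $2m\eta<x\le(2m+1)\eta\le1/(2m)$. Expanding the product gives
$$
\eta\ge x/m-(e^x-1-x)\ge x/m-x^2\ge x/(2m)>\eta,
$$
which is impossible.
\end{proof}

The second step is a rigidity argument. If the patterns had a visible effect on very many intervals, the effect could be repeated until stability failed.

\begin{lemma}\label{count}
For each $\delta>0$ there is $N=N(m,K,\delta)$ such that, for every $E$, a $K$-stable sequence has at most $N$ disjoint intervals with $\diam\cF_E>\delta$.
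\end{lemma}
\begin{proof}
We first describe a limiting construction. Fix $E$. Suppose that there are $K$-stable sequences with arbitrarily many disjoint intervals $(s_k,t_k]$, listed in increasing order. Suppose that on each interval we are given $A_k\in\cF_E(s_k,t_k)$ and a matrix $B_k=EJ(s_k,t_k)E$ that comes from an arbitrary pattern.

Join the patterns of the $A_k$, taking $I_n=E$ in the gaps and at all endpoints, and put $\Gamma_k:=EJ(s_1,t_k)E$ for the joined pattern. The matrices $\Gamma_k^{\pm1}$ and $B_kA_k^{-1}$ are bounded by $K^2$. By the pigeonhole principle and compactness, there is a matrix $M$ with the following property. For every $r$, one of the sequences has indices $k_0<\dots<k_r$ such that
$$
\|B_{k_l}A_{k_l}^{-1}-M\|\le1/r,\qquad\|U_l-E\|\le1/r,\qquad U_l:=\Gamma_{k_l}\Gamma_{k_{l-1}}^{-1},\quad1\le l\le r.
$$
Here $U_l\in\cF_E(t_{k_{l-1}},t_{k_l})$. The matrix $U_l':=B_{k_l}A_{k_l}^{-1}U_l$ is obtained from $U_l$ by substituting the pattern of $B_{k_l}$ for that of $A_{k_l}$. Thus $U_q'\cdots U_1'$ has the form $EJE$ and has norm at most $K$. Letting $r\to\infty$ gives
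\begin{equation}\label{power}
\|M^q\|\le K\qquad\mbox{for all }q\ge1.
\end{equation}

We apply the construction twice. Call an interval {\it reversing} if, for some $E$, the determinant takes both signs on $\cF_E$. We claim that the number of disjoint reversing intervals is bounded in terms of $m$ and $K$. Otherwise it is unbounded for one fixed $E$. On a reversing interval, change the pattern one diagonal entry at a time. Since the determinant never vanishes, we find $A_k$ and $A_k+B_k$ in $\cF_E$ whose determinants have opposite signs, the second being obtained by switching on one neuron $i$ at one layer $n$. Then $B_k=EJE$ for a pattern with $I_n=e_ie_i^T$. Hence $B_k$ has rank at most one, and
$$
1+\tr(B_kA_k^{-1})=\det(A_k+B_k)/\det A_k\le-K^{-2m}.
$$
The limit $M$ has rank one and trace less than $-1$. This contradicts \eqref{power} and proves the claim.

Now suppose that the lemma is false, and apply the construction to $A_k,B_k\in\cF_E(s_k,t_k)$ with $\|B_k-A_k\|>\delta$. Then $\|M-E\|\ge\delta/K$. Let $F\in\cD_m$ with $0\ne F\le E$. The product $(FU_q'F)\cdots(FU_1'F)$ belongs to $\cF_F(t_{k_0},t_{k_q})$. In the limit, $K^{-m}\le|\det FMF|^q\le K^m$ for all $q$, so that $\det FMF=\pm1$. By the claim, for large $r$ some interval $(t_{k_{l-1}},t_{k_l}]$ is not reversing. For this $l$, $\det FU_l'F$ has the sign of $\det FU_lF$, which is positive. Hence all principal minors of $M$ equal $1$, and its characteristic polynomial is a power of $\lambda-1$. By \eqref{power}, $M$ has no nontrivial Jordan block. Thus $M=E$, a contradiction.
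\end{proof}

We can now state the main result of the paper.

\begin{theorem}\label{stability}
For all $m$ and $K\ge1$ there are $C,\varepsilon>0$, independent of the number of layers, such that the following statements hold.
\begin{enumerate}
\item{\bf (Necessary condition)} A $K$-stable sequence satisfies \eqref{linear}, and $\omega\le C$ on all its intervals.
\item{\bf (Sufficient condition)} If \eqref{linear} holds and $\omega\le\varepsilon$ on all intervals, then the sequence is $C$-stable.
\end{enumerate}
Consequently, an infinite sequence is stable from some layer on if and only if, for some $s_0$ and $K$, condition \eqref{linear} holds for $s\ge s_0$ and $\omega(s_0,\infty)<\infty$.
\end{theorem}
\begin{proof}
Stability implies \eqref{linear} because $G_E\in\cF_E$. Fix $E$ and $(s,t]$, and let $\delta:=1/(6m^2K)$. Put $u_0:=s$. As long as possible, let $u_l$ be the least $u\in(u_{l-1},t]$ with $\diam\cF_E(u_{l-1},u)>\delta$. By Lemma \ref{count}, at most $N$ layers $u_1,u_2,\dots$ are produced. Removing them from $(s,t]$ leaves at most $N+1$ intervals, and $\omega_E\le C$ on each of these by Lemma \ref{local}. In any partition of $(s,t]$, at most $N$ intervals contain a removed layer, and each has leakage of norm at most $2K$. Hence $\omega_E(s,t)\le(N+1)C+2KN$, which proves the first statement.

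For the second statement, \eqref{key1} shows that $\|J\|\le C$ and that every $A\in\cF_E$ satisfies $\|A-G_E\|\le C\omega$. Thus $\|A^{-1}\|\le2K$ if $\varepsilon$ is small. The last statement follows, since a finite $\omega(s,\infty)$ tends to zero as $s\to\infty$.
\end{proof}

The theorem tells us how much of the residual structure is forced by stability.

\begin{corollary}\label{identity}
Let $\bW_n$, $n\ge2$, be stable. There are diagonal matrices $\Delta_n$, bounded together with their inverses, such that $\Delta_n^{-1}\bW_n\Delta_{n-1}=I+\bP_n$ with
$$
\sum_n\|\bP_{n+1}\bP_n\|<\infty.
$$
Moreover, for each $i$, either the $i$-th row or the $i$-th column of $\bP_n$ tends to zero. In particular $\bP_n^2\to0$. If the $\bW_n$ are normal, for instance symmetric or orthogonal, then $\bP_n\to0$.
\end{corollary}
\begin{proof}
Take $(\Delta_n)_{ii}:=\prod_{k=2}^n(\bW_k)_{ii}$. By \eqref{linear}, $\|\Delta_n^{\pm1}\|\le K$. Then $\bP_n=\Delta_n^{-1}N_n\Delta_{n-1}$, where $N_n$ is the off-diagonal part of $\bW_n$. We have
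$$
N_{n+1}N_n=\sum_iQ_i\bW_{n+1}e_ie_i^T\bW_nQ_i,
$$
and the $i$-th term is the leakage of $Q_i$ on $(n-1,n+1]$. The series therefore converges by Theorem \ref{stability}. By Lemma \ref{flow}, $\|e_i^TN_n\|\,\|N_{n'}e_i\|\to0$ as $n'>n\to\infty$, so one of the two factors tends to zero. In a normal matrix, the $i$-th row and the $i$-th column have the same norm.
\end{proof}

In general $\bP_n\to0$ cannot be asserted. The shears $\bW_n=\left(\begin{smallmatrix}1&(-1)^n\\0&1\end{smallmatrix}\right)$ satisfy \eqref{linear} and have no leakage, so they are stable.

\section{Infinite Products and Convergence of ReLU Networks}

This section answers the convergence question of \cite{XZ}, first for the weights and then for the weights and biases together.

\begin{theorem}\label{convergence}
The product $\prod I_n\bW_n$ converges properly for every pattern if and only if
\begin{equation}\label{criterion}
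G(s,t)\to I\ \mbox{ as }t\ge s\to\infty,\qquad\mbox{and}\qquad\omega(s,\infty)<\infty\ \mbox{ for some }s.
\end{equation}
In this case $\|J(s,t)\|$ is bounded uniformly in $s$, $t$ and the pattern.
\end{theorem}
\begin{proof}
Assume \eqref{criterion}. As $t\ge s\to\infty$, we have $\omega(s,t)\to0$, $\alpha_i(s,t)\to0$ and $G_E(s,t)\to E$. Hence Lemma \ref{key} applies with $K=2$ beyond some layer, which gives the uniform bound. Fix a pattern, let $E$ project onto the neurons that are off finitely often, and let $s$ be large. Consider a neuron $i$ outside $E$, and let $u\in(s,t]$ be the last layer at which it is off. Then $e_i^TJ(s,t)$ is either zero or equal to $e_i^TH(u,t)Q_iJ(s,u)$. Since $u\to\infty$ as $t\to\infty$, estimate \eqref{key2} shows that $(I-E)J(s,t)\to0$. By \eqref{key1}, $EJ(t,r)E\to E$ as $r\ge t\to\infty$. It follows that
$$
EJ(s,r)=EJ(t,r)E\,J(s,t)+EJ(t,r)(I-E)J(s,t)=EJ(s,t)+o(1).
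$$
Thus $J(s,\infty)$ exists. For large $s$ the matrix $EJ(s,\infty)E$ is close to $E$, so the limit has the required rank.

Conversely, assume proper convergence for all patterns. We claim that for each $E$,
\begin{equation}\label{hump}
\sup\{\|A-E\|:\ A\in\cF_E(s,t),\ t>s\}\to0\qquad\mbox{as }s\to\infty.
\end{equation}
Otherwise there are $\delta>0$, disjoint intervals $(s_k,t_k]$ and $A_k\in\cF_E(s_k,t_k)$ with $\|A_k-E\|\ge\delta$. Join their patterns, taking $I_n=E$ in the gaps and at the endpoints. Choose a large $s$ with $I_s=E$. The matrix $J(s-1,\infty)=EJ(s,\infty)E\bW_s$ has the rank of $E$, so $EJ(s,\infty)E$ is invertible. Letting $k\to\infty$ in $EJ(s,t_k)E=A_kEJ(s,s_k)E$ gives $A_k\to E$. This contradiction proves \eqref{hump}. The case $E=I$ is the first part of \eqref{criterion}. Moreover, \eqref{hump} verifies the hypotheses of Lemma \ref{local} with $K=2$ beyond some layer, and the second part follows.
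\end{proof}

The biases are treated as the outgoing weights of one additional neuron. Put
$$
\widetilde\bW_n:=\begin{pmatrix}\bW_n&\bbb_n\\0&1\end{pmatrix},\qquad n\ge2.
$$

\begin{theorem}\label{network}
The following statements are equivalent.
\begin{enumerate}
\item For every pattern, $\prod I_n\bW_n$ converges properly and $\lim_{t\to\infty}c(1,t)$ exists.
\item The matrices $\widetilde\bW_n$ satisfy \eqref{criterion}.
\end{enumerate}
If they hold, then $\cN_n$ converges to a Lipschitz function, uniformly on $[0,1]^d$ and in the Sobolev space $W^{1,p}$ for every $p<\infty$.
\end{theorem}
\begin{proof}
If the additional neuron is on throughout $(s,t]$, then the activation product of the $\widetilde\bW_n$ is
$$
\widetilde J(s,t)=\begin{pmatrix}J(s,t)&c(s,t)\\0&1\end{pmatrix},\qquad c(s,t)=c(1,t)-J(s,t)c(1,s).
$$
Thus the first statement is equivalent to proper convergence of $\widetilde J$ for all patterns in which this neuron is eventually on. Suppose instead that it is off infinitely often, and let $u>s$ be a layer at which it is off. For $t\ge u$ the last row of $\widetilde J(s,t)$ vanishes, and the other rows form the matrix $(J(s,t),\,J(u,t)c(s,u))$. The first statement then gives proper convergence in this case too. The equivalence follows from Theorem \ref{convergence}.

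By \eqref{rep}, $\cN_n$ converges pointwise. It is continuous and piecewise affine, and its Jacobian equals $J(1,n)I_1\bW_1$ at almost every input, for the pattern of that input. These Jacobians are uniformly bounded and converge almost everywhere. Equicontinuity gives uniform convergence, and dominated convergence gives convergence in $W^{1,p}$.
\end{proof}

Condition \eqref{criterion} imposes no rate of decay on $\bW_n-I$. For example, upper triangular $2\times2$ matrices have no leakage. To obtain explicit tests, we write $\bW_n=I+\bP_n$ and define
$$
P(s,t):=\sum_{s<n\le t}\bP_n,\qquad A_i(s,t):=\sum_{s<n<n'\le t}\bP_{n'}e_ie_i^T\bP_n,\qquad v:=V\Big[\|P\|^2+\sum_{i=1}^m\|A_i\|\Big].
$$
Given a pattern, we cut $(s,t]$ after each layer at which neuron $i$ is off, and we call the resulting intervals the {\bf runs} of $i$. Let $J_r$ be the part of $J$ that has degree $r$ in the matrices $\bP_n$. The remainder in the next lemma is estimated by the bisection argument of rough path theory \cite{Davie,Lyons}.

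\begin{lemma}\label{expansion}
There are $C,\varepsilon>0$, depending only on $m$, such that the following holds for every pattern on an interval $(s,t]$ with $v\le\varepsilon$. With $E:=I_t\cdots I_{s+1}$,
$$
\|J-E-J_1-J_2\|\le Cv^{3/2},\qquad\|J_1\|\le C\max_{s\le s'\le t'\le t}\|P(s',t')\|\le Cv^{1/2},\qquad\|J_2\|\le Cv,
$$
and
\begin{equation}\label{second}
EJ_1E=EP(s,t)E,\qquad EJ_2E=\sum_{i=1}^m\ \sum_{{\rm runs}\ (u,u']\ {\rm of}\ i}EA_i(u,u')E.
\end{equation}
\end{lemma}
\begin{proof}
Let $x_j$ be the first layer of $(s,t]$ at which $j$ is off, or $t$ if there is none. Let $y_k$ be the last layer of $(s,t]$ at which $k$ is off, or $s$ if there is none. Then $(J_1)_{kj}$ is the sum of $(\bP_n)_{kj}$ over $y_k<n\le x_j$. Likewise, $(J_2)_{kj}$ is the sum of $(\bP_{n'})_{ki}(\bP_n)_{ij}$ over all $i$ and all pairs $n<n'$ in a common run of $i$ with $n\le x_j$ and $n'>y_k$. This proves \eqref{second} and the bound on $J_1$.

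In one run $(u,u']$, the admissible pairs are those with $u<n\le x$, $y<n'\le u'$ and $n<n'$, for some $x,y\in[u,u']$. If $x\le y$, they form a rectangle. Otherwise they form the rectangles $(u,y]\times(y,u']$ and $(y,x]\times(x,u']$ together with the triangle $y<n<n'\le x$. Each piece contributes at most $v(u,u')$ in modulus. Summing over the runs gives $\|J_2\|\le Cv$.

We prove the remainder estimate, with a constant $C_0$, by induction on $t-s$. The remainder vanishes for $t-s\le2$. Write $v=v(s,t)$, and let $u<t$ be maximal with $v(s,u)\le v/2$. By superadditivity, $v(u+1,t)\le v/2$. In
$$
J(s,t)=J(u+1,t)J(u,u+1)J(s,u),
$$
replace each factor by its part of degree at most two, which has norm at most $1+Cv^{1/2}$. The new product differs from $E+J_1+J_2$ by terms of degree at least three, whose total norm is at most $C_1v^{3/2}$. Hence the remainder has norm at most
$$
C_1v^{3/2}+2C_0(v/2)^{3/2}\big(1+Cv^{1/2}+C_0v^{3/2}\big)^2.
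$$
This is at most $C_0v^{3/2}$ if $C_0=4C_1$ and $\varepsilon$ is small.
\end{proof}

\begin{corollary}\label{test}
Condition \eqref{criterion} holds if $v(s,\infty)<\infty$ for some $s$. In particular, it holds if $V[\|P\|^p](1,\infty)<\infty$ for some $1\le p<2$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{expansion} to constant patterns. Beyond some layer we get $\|G-I\|\le Cv^{1/2}$. Since $EGE$ and $G_E$ agree in degrees zero and one, we also get $\omega\le Cv$. For the last statement, Young's inequality for iterated sums \cite{Young} states that $\|A_i\|\le C_pV[\|P\|^p]^{2/p}$. The right hand side is superadditive, and so $v\le C_p'V[\|P\|^p]^{2/p}$.
\end{proof}

The case $p=1$, applied to $\widetilde\bW_n$, recovers the convergence theorem of \cite{XZ}. For an example beyond it, take $\bP_n=(-1)^nn^{-a}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ with $a>0$. If $a>1/2$, the corollary applies because $\|P(s,t)\|\le(s+1)^{-a}$. If $a\le1/2$, the leakages on the intervals $(2k-1,2k+1]$ have a divergent sum of norms, and \eqref{criterion} fails.

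\section{Networks with Gaussian Weights}

In this section we determine the exact behavior of random networks near the identity. We assume that $\bW_n=I+\bP_n$, where all entries of all $\bP_n$ are independent centered Gaussian variables, and those of $\bP_n$ have variance at most $\gamma_n^2$, with $\gamma_n>0$. For small $x>0$ let $\ell(x):=\log\log(1/x)$, and put
$$
h(s,t):=\sum_{s<n\le t}\gamma_n^2,\qquad w(s,t):=\sum_{s<n\le t}\gamma_n^2\ell(\gamma_n^2),\qquad v_i:=V\big[\|Q_iA_iQ_i\|\big].
$$
The next two lemmas follow the method of Taylor \cite{Taylor} and of Lewko and Lewko \cite{LL} for the variation of Brownian motion and of random walks. We apply it to sums
$$
Z(s,t):=\sum_{s<n<n'\le t}\xi_n\zeta_{n'},
$$
where the $\xi_n$ and $\zeta_n$ are independent centered Gaussian variables. The constant $2/\pi$ arises, as in the law of the iterated logarithm for stochastic integrals \cite{Baldi}, from the Volterra operator $f\mapsto\int_0^{\,\cdot}f$. Its norm on $L^2(0,a)$ is $2a/\pi$.

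\begin{lemma}\label{upper}
Let $T:=\sum\gamma_n^2<\infty$ and $\kappa>2/\pi$. For each small $\delta>0$ there is a random variable $Y$ such that
$$
\sum_k\Big((v-Cw)_++\sum_{i=1}^m(v_i-\kappa w)_+\Big)(s_k,t_k)\le Y
$$
for all disjoint intervals $(s_k,t_k]$ with $h(s_k,t_k)\le\delta$, and $\bE Y\le(T+1)\eta(\delta)$. Here $C$ and $\eta$ depend only on $m$ and $\kappa$, and $\eta(\delta)\to0$ as $\delta\to0$.
\end{lemma}
\begin{proof}
By monotone convergence we may assume that there are finitely many layers. Put $\tau_n:=h(1,n)$. For a real interval $U$ and a function $f$ of intervals, let $f^*(U):=\max\{f(s,t):\tau_s,\tau_t\in U\}$, or $0$ if this set is empty.

We first prove tail estimates. Let $\xi_n,\zeta_n$ have variance at most $\gamma_n^2$, and let $a,b$ be the first and last indices with $\tau_n\in U$. Given $\xi$, the sum $Z(s,t)$ is a martingale in $t$. Given $\zeta$, it is a martingale in decreasing $s$. Two applications of Doob's $L^2$ inequality give
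$$
\bE e^{\theta Z^*(U)/|U|}\le16\,\bE e^{\theta Z(a,b)/|U|}=16\prod_l\big(1-\theta^2\lambda_l^2/|U|^2\big)^{-1/2},
$$
where $\lambda_l$ are the singular values of $Z(a,b)$ as a bilinear form in standard Gaussian variables. The entries of this form are nonnegative. They are dominated by those of the Volterra operator on $L^2(U)$ with respect to the normalized indicators of the intervals $[\tau_{n-1},\tau_n]$. Hence $\lambda_l\le2|U|/\pi$ and $\sum\lambda_l^2\le|U|^2/2$, and the product is bounded for each $0<\theta<\pi/2$.

For unit vectors $x,y$, the sum $x^TQ_iA_iQ_iy$ has the form $Z$. Taking $x,y$ in a fine finite net, we obtain for $f=\|Q_iA_iQ_i\|$ and every $\theta<\pi/2$ that
\begin{equation}\label{tail}
\Pr\big(f^*(U)>z|U|\big)\le Ce^{-\theta z},\qquad z>0.
\end{equation}
Each entry of $A_i$ has the form $Z$, except for the entry $(i,i)$, which equals $\frac12(P_{ii}^2-\sum_n(\bP_n)_{ii}^2)$. The Gaussian maximal inequality controls $\|P\|^2$, and Jensen's inequality controls the sum of squares. Thus \eqref{tail} also holds for $f=\|P\|^2+\sum_i\|A_i\|$, with some $\theta>0$.

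Now let $f$ satisfy \eqref{tail} and let $\kappa_0>1/\theta$. Choose an integer $D>8$ with $\kappa_1:=\kappa_0/(1+8/D)>1/\theta$. For an interval $(s,t]$ with $h=h(s,t)\le\delta$, choose $r$ with $D/4<2^rh\le D/2$. Let $U$ be the smallest interval with endpoints in $2^{-r}\mathbb Z$ that contains $[\tau_s,\tau_t]$. Then $|U|\le(1+8/D)h<2h$, so disjoint intervals give different $U$. Also $|U|\le D2^{-r}$ and $w(s,t)\ge h\ell(h)\ge h\ell(D2^{-r})$. Therefore
$$
(f-\kappa_0w)_+(s,t)\le\big(f^*(U)-\kappa_1|U|\ell(D2^{-r})\big)_+.
$$
By \eqref{tail}, the right hand side has expectation at most $C|U|r^{-\theta\kappa_1}$. For fixed $r$, the possible $U$ have total length at most $D^2(T+1)$. The sum $Y_f$ of the right hand sides over all possible pairs $(r,U)$ thus satisfies
$$
\bE Y_f\le C(T+1)\sum_{r\ge\log_2(1/\delta)}r^{-\theta\kappa_1}.
$$
Since $w$ is additive, subdividing each $(s_k,t_k]$ optimally shows that $\sum_k(V[f]-\kappa_0w)_+(s_k,t_k)\le Y_f$. We add these bounds for the $m+1$ functions $f$ above.
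\end{proof}

\begin{lemma}\label{lower}
Let $\xi_n,\zeta_n$, $1\le n\le N$, have variances in $[1,16]$, and let $0<\kappa<2/\pi$ and $\eta>0$. With probability tending to $1$ as $N\to\infty$, uniformly in the variances, there are disjoint intervals $(s,t]\subseteq(0,N]$ of total length at least $(1-\eta)N$, each of which satisfies
\begin{equation}\label{good}
0<t-s\le\sqrt N,\qquad Z(s,t)\ge\kappa(t-s)\log\log N.
\end{equation}
\end{lemma}
\begin{proof}
Call $s$ good if \eqref{good} holds for some $t\le N$. Fix $s\le N-\sqrt N$. Let $M:=\lceil\log N\rceil$, $j_0:=\lfloor\log N/(2\log M)\rfloor$ and $t_j:=s+M^j$. The variables $Z(t_{j-1},t_j)$, $1\le j\le j_0$, are independent. By the singular value decomposition, each equals $\lambda gg'$ plus an independent symmetric variable, where $g,g'$ are independent standard Gaussian variables. The largest singular value $\lambda$ is at least the norm of the strictly triangular matrix of ones of order $M^j-M^{j-1}$. This matrix discretizes the Volterra operator, so $\lambda\ge(2/\pi-o(1))M^j$. Since $\Pr(gg'>z)\ge\Pr(g>\sqrt z)^2=e^{-(1+o(1))z}$, we obtain
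$$
\Pr\big(Z(t_{j-1},t_j)\ge M^j(\kappa\log\log N+1)\big)\ge(\log N)^{-\kappa\pi/2-o(1)}.
$$
As $j_0=(\log N)^{1-o(1)}$, one of these events occurs with probability $1-o(1)$. The difference $Z(s,t_j)-Z(t_{j-1},t_j)$ is centered and has variance at most $256M^{2j-1}$. By Chebyshev's inequality, the probability that its modulus exceeds $M^j$ for some $j$ is at most $256j_0/M=o(1)$. Hence $s$ is good with probability $1-o(1)$.

By Markov's inequality, with probability $1-o(1)$ at most $\eta N$ points are not good. Start at $0$. From a good point jump to a corresponding $t$, and from any other point advance by one. The jumps are the required intervals.
\end{proof}

We first apply these lemmas to a single infinite network.

\begin{theorem}\label{series}
Let $m\ge2$, let $\gamma_n$ be nonincreasing, and let the entries of $\bP_n$ and $\bbb_n$, $n\ge2$, be independent centered Gaussian variables of variance $\gamma_n^2$.
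\begin{enumerate}
\item If $\sum\gamma_n^2\log\log n<\infty$, then almost surely the statements of Theorem \ref{network} hold.
\item If $\sum\gamma_n^2\log\log n=\infty$, then almost surely some activation product fails to converge properly. If in addition $\sum\gamma_n^2<\infty$, then almost surely some activation product is unbounded.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case $w(s,\infty)<\infty$ for large $s$, as one sees by treating the indices with $\gamma_n\ge n^{-2}$ and with $\gamma_n<n^{-2}$ separately. Lemma \ref{upper}, applied to $\widetilde\bW_n$, gives $v(s,\infty)<\infty$ almost surely for these matrices. Corollary \ref{test} completes the proof of the first statement.

Put $\xi_n:=(\bP_n)_{21}$ and $\zeta_n:=(\bP_n)_{12}$. The leakage of $Q_2$ on $(2k-1,2k+1]$ has the entry $\zeta_{2k+1}\xi_{2k}$. If $\sum\gamma_n^2=\infty$, then $\sum_k|\zeta_{2k+1}\xi_{2k}|=\infty$ almost surely, and \eqref{criterion} fails.

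It remains to treat the case $\sum\gamma_n^2<\infty=\sum\gamma_n^2\log\log n$. The numbers $a_j:=2^j\gamma_{2^j}^2\log j$, $j\ge2$, have a divergent sum. Call $j$ regular if $\gamma_{2^{j+1}}\ge\gamma_{2^j}/4$ and $\gamma_{2^j}\ge2^{-j}$. We always have $a_{j+1}\le4a_j$, and we have $a_{j+1}\le a_j/4$ when the first requirement fails. The $a_j$ for which the second requirement fails are summable. Hence the sum over regular $j$ diverges.

For regular $j$, apply Lemma \ref{lower} on $(2^j,2^{j+1}]$ to the variables divided by $\gamma_{2^{j+1}}$, with $\kappa=\eta=1/2$. The resulting events are independent, and they have probability at least $1/2$ for large $j$. Almost surely we thus obtain disjoint intervals $(s_k,t_k]$ such that the numbers $u_k:=(t_k-s_k)\gamma_{2^j}^2\log j$, where $j$ is the index of the block containing the interval, satisfy
$$
\sum_ku_k=\infty,\qquad u_k\to0,\qquad Z(s_k,t_k)\ge u_k/C,\qquad w(s_k,t_k)\le Cu_k.
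$$
Here $u_k\to0$ because $t_k-s_k\le2^{j/2}$ and $2^j\gamma_{2^j}^2$ is bounded. By Lemma \ref{upper}, $v(s_k,t_k)\le Cu_k+y_k$ with $y_k\ge0$ and $\sum y_k<\infty$. We discard finitely many intervals so that $v(s_k,t_k)$ is small for all $k$.

Keep neuron $1$ always on, switch neuron $2$ on exactly at the layers $s_k<n<t_k$, and keep the other neurons off. Comparing this pattern with the constant pattern $e_1e_1^T$ by Lemma \ref{expansion}, we get
$$
J(1,t_q)_{11}=\prod_{n=2}^{t_q}(\bW_n)_{11}\cdot\prod_{k\le q}\Big(1+Z(s_k,t_k)+O\big(v(s_k,t_k)^{3/2}\big)\Big).
$$
The first product converges almost surely to a nonzero number, since $\sum\gamma_n^2<\infty$. The logarithm of the $k$-th factor of the second product is at least $u_k/C-o(u_k+y_k)$. Hence $|J(1,t_q)_{11}|\to\infty$.
\end{proof}

Our last result gives the exact rate of explosion at a large finite depth.

\begin{theorem}\label{rate}
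Fix $m\ge2$ and $T>0$. Let the entries of $\bP_2,\dots,\bP_{L+1}$ have variance $T/L$, and let $M_L$ be the maximum of $\|J(1,L+1)\|$ over all patterns. Then
$$
\frac{\log M_L}{\log\log L}\to\frac{2(m-1)T}{\pi}\qquad\mbox{in probability as }L\to\infty.
$$
\end{theorem}
\begin{proof}
Put $\Lambda:=\log\log L$, so that $w(1,L+1)=(1+o(1))T\Lambda$. Divide the layers into $B:=\lceil\Lambda^{3/2}\rceil$ consecutive blocks $b$ whose lengths differ by at most one. All asymptotic statements below hold in probability. Fix $\kappa>2/\pi$ and apply Lemma \ref{upper} with $\delta=2T/B$. Then $Y\to0$, and $w(b)=O(\Lambda/B)$ for each block. It follows that $\max_bv(b)\to0$ and $\sum_bv(b)=O(\Lambda)$. Define
$$
\rho_b:=\max_{(s,t]\subseteq b}\|P(s,t)\|+\sum_i\|A_i(b)\|+v(b)^{3/2}.
$$
The first two terms have expectation $O(B^{-1/2})$, and $B^{1/2}=o(\Lambda)$. Hence $\sum_b\rho_b=o(\Lambda)$.

For the upper bound, we use the inequality
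$$
\|E+X\|\le1+\|EXE\|+2\|X\|^2\qquad\mbox{for }E\in\cD_m,\ \|X\|\le1/2.
$$
Indeed, the left hand side is at most the largest eigenvalue of $\left(\begin{smallmatrix}a&z\\z&z\end{smallmatrix}\right)$, where $a=1+\|EXE\|$ and $z=\|X\|$. Take any pattern on a block $b$, and apply Lemma \ref{expansion} together with this inequality for $X=J_2$. In \eqref{second}, a neuron of $E$ has a single run and contributes at most $\rho_b$. A neuron $i$ outside $E$ contributes at most $v_i(b)$. There are at most $m-1$ such neurons unless $E=0$, in which case $EJ_2E=0$. Therefore
$$
\|J(b)\|\le1+(m-1)\kappa w(b)+\sum_i(v_i-\kappa w)_+(b)+C\rho_b.
$$
Multiplying over the blocks gives $\log M_L\le(m-1)\kappa T\Lambda+o(\Lambda)$.

For the lower bound, fix $0<\kappa'<2/\pi$ and $\eta>0$. For each block and each $i\ge2$, apply Lemma \ref{lower} to the normalized entries $(\bP_n)_{i1}$ and $(\bP_n)_{1i}$. By Markov's inequality, its conclusion holds for all but $o(B)$ pairs $(b,i)$. Switch neuron $i$ on exactly at the layers $s<n<t$ of the intervals $(s,t]$ found for it, and keep neuron $1$ always on. At the end of each block only neuron $1$ is on, so $J(1,L+1)_{11}=\prod_bJ(b)_{11}$. By Lemma \ref{expansion},
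$$
\log J(b)_{11}=\sum_{i\ge2}\sum_{(s,t]}A_i(s,t)_{11}+O(\rho_b),
$$
where the inner sum runs over the intervals found for $(b,i)$. The other runs of $i$ have length one and contribute nothing. Summing over the blocks gives
$$
\log M_L\ge(m-1)(1-\eta)\kappa'T\Lambda-o(\Lambda).
$$
The theorem follows by letting $\kappa,\kappa'\to2/\pi$ and $\eta\to0$.
\end{proof}

We close with an interpretation. The layer $x\mapsto\sigma(x+\bP_nx+\bbb_n)$ is a residual unit in the form of \cite{He} with a linear branch. Corollary \ref{identity} shows that such a structure is forced by stability, up to a rescaling and a shear. Under the scaling of Theorem \ref{rate}, each fixed pattern satisfies $\bE\|J(1,L+1)\|^2\le me^{mT}$. Nevertheless, suitable biases produce a Jacobian that grows as a power of $\log L$. If the variance is reduced to $T/(L\log\log L)$, then $w(1,L+1)$ stays bounded. Lemmas \ref{upper} and \ref{expansion}, applied to a bounded number of blocks, then bound all activation products by a constant with probability tending to $1$. Thus the scale at which the Jacobians of these networks stay bounded for all biases is $(L\log\log L)^{-1/2}$.

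{\small
\begin{thebibliography}{99}
\bibitem{Baldi} P. Baldi, Large deviations and functional iterated logarithm law for diffusion processes, {\it Probab. Theory Related Fields} {\bf 71} (1986), 435--453.
\bibitem{BFT} C. Bayer, P. Friz and N. Tapia, Stability of deep neural networks via discrete rough paths, arXiv:2201.07566.
\bibitem{DL} I. Daubechies and J. C. Lagarias, Sets of matrices all infinite products of which converge, {\it Linear Algebra Appl.} {\bf 161} (1992), 227--263.
\bibitem{Davie} A. M. Davie, Differential equations driven by rough paths: an approach via discrete approximation, {\it Appl. Math. Res. Express} (2008).
\bibitem{FS} A. Falkowski and L. S\l omi\'nski, Sweeping processes with stochastic perturbations generated by a fractional Brownian motion, preprint, 2015.
\bibitem{Fazlyab} M. Fazlyab, A. Robey, H. Hassani, M. Morari and G. J. Pappas, Efficient and accurate estimation of Lipschitz constants for deep neural networks, NeurIPS 2019, arXiv:1906.04893.
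\bibitem{Gassiat} P. Gassiat, Non-uniqueness for reflected rough differential equations, arXiv:2001.11914.
\bibitem{Hayou} S. Hayou, On the infinite-depth limit of finite-width neural networks, arXiv:2210.00688.
\bibitem{He} K. He, X. Zhang, S. Ren and J. Sun, Deep residual learning for image recognition, CVPR 2016, 770--778.
\bibitem{HXZ} W. Huang, Y. Xu and H. Zhang, Convergence of deep neural networks with general activation functions and pooling, preprint, 2022.
\bibitem{HZ} W. Huang and H. Zhang, Convergence analysis of deep residual networks, preprint, 2022.
\bibitem{LL} A. Lewko and M. Lewko, An exact asymptotic for the square variation of partial sum processes, {\it Ann. Inst. Henri Poincar\'e Probab. Stat.} {\bf 51} (2015).
\bibitem{Lyons} T. Lyons, Differential equations driven by rough signals, {\it Rev. Mat. Iberoamericana} {\bf 14} (1998), 215--310.
\bibitem{Marion} P. Marion, A. Fermanian, G. Biau and J.-P. Vert, Scaling ResNets in the large-depth regime, arXiv:2206.06929.
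\bibitem{Taylor} S. J. Taylor, Exact asymptotic estimates of Brownian path variation, {\it Duke Math. J.} {\bf 39} (1972), 219--241.
\bibitem{Trench} W. F. Trench, Invertibly convergent infinite products of matrices, {\it J. Comput. Appl. Math.} {\bf 101} (1999), 255--263.
\bibitem{VEB} A. Vladimirov, L. Elsner and W.-J. Beyn, Stability and paracontractivity of discrete linear inclusions, {\it Linear Algebra Appl.} {\bf 312} (2000), 125--134.
\bibitem{WPJ} Z. Wang, G. Prakriya and S. Jha, A quantitative geometric approach to neural-network smoothness, NeurIPS 2022, arXiv:2203.01212.
\bibitem{Wedderburn} J. H. M. Wedderburn, {\it Lectures on Matrices}, American Mathematical Society, 1934.
\bibitem{XZ} Y. Xu and H. Zhang, Convergence of deep ReLU networks, arXiv:2107.12530.
\bibitem{XZcnn} Y. Xu and H. Zhang, Convergence of deep convolutional neural networks, arXiv:2109.13542.
\bibitem{XZuniform} Y. Xu and H. Zhang, Uniform convergence of deep neural networks with Lipschitz continuous activation functions and variable widths, arXiv:2306.01692.
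\bibitem{Young} L. C. Young, An inequality of the H\"older type, connected with Stieltjes integration, {\it Acta Math.} {\bf 67} (1936), 251--282.
\end{thebibliography}
}
\end{document}
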